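\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\TT}{\mathfrak{T}}
\newcommand{\DPair}{\mathcal{DP}}
\newcommand{\ANF}{\mathtt{ANF}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\Proc}{\operatorname{Proc}}
\newcommand{\npr}{\operatorname{np}}
\newcommand{\dpr}{\operatorname{dp}}
\newcommand{\ttrue}{\mathsf{true}}
\newcommand{\tfalse}{\mathsf{false}}
\newcommand{\ito}{\xrightarrow{\mathsf{i}}}
\newcommand{\itos}[1]{\mathrel{{\ito}{}^{*}_{#1}}}
\newcommand{\ato}{\hookrightarrow}
\newcommand{\annoD}{\#_{\DD}}
\newcommand{\asub}{\trianglelefteq_{\#}}
\newcommand{\ps}{$\mathbf{p}$}
\newcommand{\rs}{$\mathbf{r}$}
\newcommand{\fs}[1]{\mathsf{#1}}
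\newenvironment{pf}[1][Proof]
  {\par\medskip\noindent\textit{#1.}\ }{\qed\par\medskip}

\title{A Short Proof of the Chain Criterion for Almost-Sure Innermost
Termination of Probabilistic Term Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Chain Criterion for iAST}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kassing, Dollase, and Giesl showed that a probabilistic term rewrite system is
almost-surely innermost terminating (iAST) iff its canonical annotated
dependency pairs are. We prove this \emph{chain criterion} in full, in two
paragraphs, by looking back from a rewrite step to the last step at or above its
position. The same argument extracts ordinary dependency chains from the runs of
a probabilistic system. This gives one common proof of soundness and
completeness for the dependency graph, usable terms, usable rules, and
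(multilinear polynomial) reduction pair processors for iAST. We also reprove
soundness of the probability removal and rewriting processors under their
original side conditions.
\end{abstract}

\section{Introduction}

Dependency pairs (DPs) \cite{AG00,GTSF06} reduce termination of a term rewrite
system (TRS) to the absence of infinite chains of function calls. This reduction
is called the \emph{chain criterion}. After it has been applied,
\emph{processors} split and simplify the resulting problem.

In a probabilistic TRS (PTRS) \cite{ADY20,BG05}, a rule draws its right-hand
side at random. Such a system is \emph{almost-surely innermost terminating}
(iAST) if innermost evaluation stops with probability~$1$, however the redexes
and rules are chosen. The first DP framework for iAST \cite{KG23} had a sound
but incomplete chain criterion. Kassing, Dollase, and Giesl \cite{KDG24} then
introduced \emph{annotated dependency pairs} (ADPs), and their main theorem is a
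chain criterion that is both sound and complete. ADPs have since been carried
over to full rewriting \cite{KG24,KG26}, relative termination \cite{KVG24}, and
expected complexity \cite{KSG25}.

The proof of the criterion in \cite{KDG24} works forward. It relabels a tree of
rewrite steps while maintaining the invariant that every reducible subterm with
a defined root is annotated, and it re-establishes this invariant above, beside,
and below each redex. The same invariant is used in \cite{KSG25}. The processors
take more work. For example, the dependency graph processor needs a Starting
Lemma, a Partition Lemma, a construction that merges components of the graph,
and nested inductions over these components.

In this paper, we argue backward along a single path. The root symbol of a redex
was put in place by the last earlier step at or above its position, which we
call the \emph{parent}. One look at the parent proves the chain criterion, so no
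invariant on terms has to be found or maintained. The original proof of the
criterion is elementary as well, and the larger saving comes afterwards.
K\"onig's lemma, applied to the parent relation, yields ordinary DP chains, and
a union bound then replaces the Starting Lemma, the merging construction, and
the inductions over the graph. No result of the papers on ADPs is assumed.

Both proofs of the criterion rest on the classical fact that innermost rewriting
never contracts a redex inside a substituted term, which is familiar from basic
narrowing \cite{Hul80}. Following symbols along a rewrite sequence is also an
established technique. The closest instance that we know is the origin graphs
of \cite{KVG24}, for non-probabilistic relative termination. Other borrowed
ideas are credited where they are used.

Sect.~\ref{sec:prelim} fixes the notation. Sect.~\ref{sec:adp} defines ADPs and
contains the whole proof of the chain criterion. The rest of the paper is not
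needed for that proof: Sect.~\ref{sec:framework} treats the basic processors of
\cite{KDG24}, Sect.~\ref{sec:transform} treats its rewriting processor, and the
proofs for these two sections are in App.~\ref{app}.

\section{Probabilistic Term Rewriting}\label{sec:prelim}

We use the standard notation for terms \cite{BN98} over a finite signature
$\Sigma$. A position $\pi$ is \emph{at or above} $\pi'$, written $\pi\le\pi'$,
if it is a prefix of $\pi'$. Incomparable positions are \emph{parallel}.

A \emph{PTRS} $\R$ is a finite set of rules $\ell\to\{p_1:r_1,\ldots,p_k:r_k\}$.
Here the braces denote a multiset, the $p_j>0$ add up to $1$, and $\ell$ is a
non-variable term that contains all variables of the $r_j$. A \emph{normal form}
is a term that contains no instance of a left-hand side, and $\ANF$ is the set
of terms whose proper subterms are normal forms. If $s|_\pi=\ell\sigma\in\ANF$,
then there is an \emph{innermost step}
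\[
  s\;\ito_{\R}\;\{p_1:s[r_1\sigma]_\pi,\ \ldots,\ p_k:s[r_k\sigma]_\pi\}.
\]
In such a step, $x\sigma$ is a normal form for each variable $x$ of $\ell$,
since it is a proper subterm of $\ell\sigma$.

A \emph{rewrite sequence tree} (RST) for $\R$ is a possibly infinite tree $\TT$
whose nodes $v$ carry a probability $p_v$ and a term $t_v$. The root has
probability $1$, and an inner node $v$ has children $v_1,\ldots,v_k$ with
$t_v\ito_\R\{\frac{p_{v_1}}{p_v}:t_{v_1},\ldots,\frac{p_{v_k}}{p_v}:t_{v_k}\}$.
For each inner node, we fix the rule and position used, and the right-hand side
that belongs to each child. Leaves need not be normal forms. Let $|\TT|$ be the
sum of $p_v$ over all leaves. Then $\R$ is \emph{iAST} if $|\TT|=1$ for each of
its RSTs.

\section{Annotated Dependency Pairs}\label{sec:adp}

The definitions in this section are those of \cite{KDG24}. The set
$\DD\subseteq\Sigma$ of \emph{defined} symbols consists of the roots of the
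left-hand sides. Each $f\in\DD$ has a fresh \emph{annotated} copy $f^\#$, which
examples show as a capital letter. The term $\annoD(t)$ results from annotating
all defined symbols of $t$, the term $t^\#$ from annotating the root of an
unannotated term $t$, and $\flat(t)$ from erasing all annotations. We also apply
$\flat$ to rules and sets of rules. An annotated term $t$ counts as a normal
form if $\flat(t)$ is one.

\begin{definition}[ADPs]
An \emph{ADP} $\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^m$ is a rule whose right-hand
sides may contain annotations, together with a \emph{flag}
$m\in\{\ttrue,\tfalse\}$. An \emph{ADP problem} is a finite set of ADPs. The
\emph{canonical} ADP problem $\DPair(\R)$ results from a PTRS $\R$ by replacing
every right-hand side $r$ with $\annoD(r)$ and setting all flags to $\ttrue$.
\end{definition}

\begin{definition}[Rewriting with ADPs, Chain Trees]
Let $\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^m$ belong to an ADP problem $\PP$, and
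let $\flat(s|_\pi)=\ell\sigma\in\ANF$. Then
$s\ato_\PP\{p_1:t_1,\ldots,p_k:t_k\}$, where $t_j$ is
\[
\begin{array}{l@{\quad}l}
  s[r_j\sigma]_\pi & \text{if $s$ is annotated at $\pi$ (a \ps-step),}\\
  s[\flat(r_j)\sigma]_\pi & \text{otherwise (an \rs-step),}
\end{array}
\]
except that for $m=\tfalse$, all annotations strictly above $\pi$ are
erased.\footnote{Our \ps-steps are the cases $(\mathbf{pr})$ and $(\mathbf{p})$
of \cite{KDG24}, and our \rs-steps are the cases $(\mathbf{r})$ and
$(\mathbf{irr})$.}
A \emph{$\PP$-tree} is defined like an RST, with $\ato_\PP$ in place of
$\ito_\R$. It is a \emph{chain tree} (CT) if each of its infinite paths has
infinitely many \ps-steps. The problem $\PP$ is \emph{iAST} if $|\TT|=1$ for
each of its CTs.
\end{definition}

\begin{example}\label{ex:run}
Let $\R$ consist of $\fs g(x)\to\{\frac12:\fs g(\fs g(x)),\,\frac12:x\}$ and
$\fs f(\fs a)\to\{1:\fs b\}$. Then
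\[
  \fs G(\fs F(\fs b))\;\ato_{\DPair(\R)}\;
  \{\tfrac12:\fs G(\fs G(\fs f(\fs b))),\ \tfrac12:\fs f(\fs b)\}.
\]
The annotation of $\fs F$ is lost, because substitutions carry no annotations.
So applying $\annoD$ to every term of an RST need not give a $\DPair(\R)$-tree.
\end{example}

Annotations and flags have no effect on whether a rule applies at a position, on
the probabilities, or on the results up to $\flat$. Thus, if two systems agree
up to annotations and flags, a tree for one can be \emph{replayed} with the
other: start from a term that equals the old root term up to annotations, and at
each node apply the corresponding rule at the same position. This changes
neither the shape of the tree nor its probabilities.

\begin{theorem}[Chain Criterion \cite{KDG24}]\label{thm:chain}
A PTRS $\R$ is iAST iff $\DPair(\R)$ is iAST.
\end{theorem}

\begin{pf}
\underline{\emph{Completeness} (``only if''):} Erasing the annotations of a
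$\DPair(\R)$-CT gives an RST for $\R$ with the same leaf probabilities.

\smallskip\noindent
\underline{\emph{Soundness} (``if''):} Given an RST with root term $t$, replay
it with $\DPair(\R)$ from $\annoD(t)$. It suffices to show that all steps become
\ps-steps, as we then have a CT with the same leaf probabilities. Otherwise,
consider the first \rs-step on some path. Its position $\pi$ holds an
unannotated defined symbol, and $\annoD(t)$ has no such symbol. As all flags are
$\ttrue$, only a step at or above $\pi$ can have put it there. The last such
step was a \ps-step, so it inserted a term $\annoD(r)\sigma$, whose unannotated
defined symbols all lie inside the normal forms $x\sigma$. Hence it left a
normal form at $\pi$. No step has taken place at or above $\pi$ since then, and
none is possible inside a normal form. So the \rs-step rewrites a normal form,
which is absurd.
\end{pf}

\section{Processors of the ADP Framework}\label{sec:framework}

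A \emph{processor} maps an ADP problem $\PP$ to a finite set $\Proc(\PP)$ of ADP
problems. It is \emph{sound} if iAST of all these problems implies iAST of
$\PP$, and \emph{complete} if the converse implication holds. We first reduce
soundness to a property of single paths, and then check this property for the
processors of \cite{KDG24}.

A \emph{run} of a tree $\TT$ is a maximal path from its root. Let $\Pr$ be the
usual probability measure on runs, under which a run visits the node $v$ with
probability $p_v$. So $|\TT|$ is the probability of the finite runs. Let
$\Inf(\TT)$ be the event that a run has infinitely many \ps-steps. The following
lemma frees us from checking that the trees we build are CTs. Its proof takes
the idea of cuts with summable losses from the Cutting and Partition Lemmas of
\cite{KDG24,KG23}.

\begin{lemma}[Runs]\label{lem:runs}
An ADP problem $\PP$ is iAST iff $\Pr(\Inf(\TT))=0$ for every $\PP$-tree $\TT$.
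\end{lemma}

Next, we record the argument of Thm.~\ref{thm:chain} for arbitrary ADPs.
Consider a path with the terms $s_0,s_1,\ldots$ in a $\PP$-tree. Step $n\ge1$
leads from $s_{n-1}$ to $s_n$. It applies an ADP $\alpha_n$ with left-hand side
$\ell_n$ at position $\pi_n$ with substitution $\sigma_n$, and it selects a
right-hand side $u_n$ of $\alpha_n$. We regard the start term as inserted by a
fictitious \ps-step $0$ at the root, so $s_0=u_0\sigma_0$. Here $\sigma_0$ may
be any substitution by unannotated normal forms. By default, it is the identity.

\begin{definition}[Parents, Threads]
The \emph{parent} of step $n\ge1$ is the last step $i<n$ with $\pi_i\le\pi_n$,
and $\tau_n$ is given by $\pi_n=\pi_i\tau_n$. The \emph{argument steps} of $n$
are the steps between $i$ and $n$ at positions strictly below $\pi_n$. A
\emph{thread} is an infinite sequence of \ps-steps $1\le n_1<n_2<\cdots$ in
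which each is the parent of the next.
\end{definition}

\begin{example}
Ex.~\ref{ex:run} admits the path $\fs G(\fs F(\fs b))$,
$\fs G(\fs G(\fs f(\fs b)))$, $\fs G(\fs f(\fs b))$, $\fs f(\fs b)$. Step $1$ is
the parent of both step $2$ and step $3$, and step $2$ is the only argument step
of step $3$.
\end{example}

\begin{lemma}[Parents]\label{lem:parent}
On every path of a $\PP$-tree, the following holds, where $i$ denotes the parent
of step $n$.
\begin{itemize}
\item[(a)] The term $u_i$ has a function symbol at $\tau_n$, and the argument
steps of $n$ rewrite $\flat(u_i|_{\tau_n})\sigma_i$ to $\ell_n\sigma_n$, up to
annotations.
\item[(b)] Step $n$ is a \ps-step iff $i$ is a \ps-step, $u_i$ is annotated at
$\tau_n$, and all argument steps of $n$ have the flag $\ttrue$.
\item[(c)] The path has infinitely many \ps-steps iff it has a thread.
\end{itemize}
\end{lemma}

Four of the processors only erase annotations or switch off flags. Call a map
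$w$ on $\PP$ a \emph{weakening} if each $w(\alpha)$ results from $\alpha$ by
erasing any number of annotations and possibly setting the flag to $\tfalse$. It
\emph{preserves} a thread if, for all but finitely many pairs $i,n$ of
consecutive members, $w(\alpha_i)$ keeps the annotation of $u_i$ at $\tau_n$,
and $w(\alpha_e)$ has the flag $\ttrue$ for every argument step $e$ of $n$.

\begin{theorem}[Weakening]\label{thm:weak}
Let $w_1,\ldots,w_d$ be weakenings of $\PP$, where $d\ge0$. Then
$\Proc(\PP)=\{w_1(\PP),\ldots,w_d(\PP)\}$ is complete. It is sound if, on almost
every run of every $\PP$-tree, each thread is preserved by some $w_c$.
\end{theorem}

To state the processors, write $t\asub r$ if $t=\flat(r|_\tau)$ for an annotated
position $\tau$ of $r$. Let $\npr(\PP)$ be the ordinary TRS of all rules
$\ell\to\flat(r_j)$ with $\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^{\ttrue}\in\PP$. Let
$\alpha,\alpha'\in\PP$ have the left-hand sides $\ell,\ell'$, and let $t\asub r$
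for a right-hand side $r$ of $\alpha$. We say that this subterm of $\alpha$
\emph{reaches} $\alpha'$ if $t^\#\sigma\itos{\npr(\PP)}\ell'^\#\sigma'$ for some
$\sigma,\sigma'$ such that $\ell\sigma$ and $\ell'\sigma'$ are in $\ANF$ with
respect to $\PP$. The \emph{dependency graph} on $\PP$ has an edge from $\alpha$
to $\alpha'$ if some such subterm of $\alpha$ reaches $\alpha'$. An \emph{SCC}
is a strongly connected component with at least one edge.

\begin{theorem}[Dependency Graph Processor]\label{thm:dg}
Let $\PP_1,\ldots,\PP_d$ be the SCCs of the dependency graph of $\PP$. Replacing
$\PP$ by the $d$ problems $\PP_c\cup\flat(\PP\setminus\PP_c)$ is sound and
complete.
\end{theorem}

\begin{theorem}[Usable Terms Processor]\label{thm:ut}
Call a subterm with annotated root in a right-hand side of $\PP$ \emph{usable}
if it reaches an ADP that contains an annotation. Erasing the root annotations
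of all non-usable subterms is sound and complete.
\end{theorem}

For an unannotated term $t$, the set $\UU(t)$ of \emph{usable rules} is the
least subset of $\PP$ with this property: it contains every ADP with flag
$\ttrue$ whose left-hand side has a root that occurs in $t$, or in $\flat(r)$
for a right-hand side $r$ of a member of $\UU(t)$. Let $\UU(\PP)$ be the union
of the sets $\UU(t_1),\ldots,\UU(t_a)$, over all $f(t_1,\ldots,t_a)\asub r$ and
all right-hand sides $r$ of $\PP$.

\begin{theorem}[Usable Rules Processor]\label{thm:ur}
Setting the flags of all ADPs outside $\UU(\PP)$ to $\tfalse$ is sound and
complete.
\end{theorem}

Now let $\Pol$ interpret every symbol, annotated or not, by a multilinear
polynomial with coefficients in $\mathbb N$. Let $S(r)$ be the sum of
$\Pol(\flat(r|_\tau)^\#)$ over all annotated positions $\tau$ of $r$.
Inequalities between polynomials must hold for all natural values of the
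variables.

\begin{theorem}[Reduction Pair Processor]\label{thm:rp}
Let $\Pol$ be as above and $\PP=\PP_\ge\uplus\PP_>$. Suppose that every
$\alpha=\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^m$ in $\PP$ satisfies the following.
\begin{itemize}
\item[(1)] If $m=\ttrue$, then $\Pol(\ell)\ge\sum_j p_j\Pol(\flat(r_j))$.
\item[(2)] $\Pol(\ell^\#)\ge\sum_j p_j\,S(r_j)$.
\item[(3)] If $\alpha\in\PP_>$, then for some $j$ we have $\Pol(\ell^\#)>S(r_j)$
and, in case $m=\ttrue$, also $\Pol(\ell)\ge\Pol(\flat(r_j))$.
\end{itemize}
Then replacing $\PP$ by $\PP_\ge\cup\flat(\PP_>)$ is sound and complete.
\end{theorem}

The last processor of this section returns to ordinary DPs. Suppose that all
ADPs of $\PP$ have the form $\ell\to\{1:r\}^m$, and let $\dpr(\PP)$ consist of
the pairs $\ell^\#\to t^\#$ with $t\asub r$ for such an ADP. An \emph{innermost
$(\dpr(\PP),\npr(\PP))$-chain} is a sequence of pairs $\ell_i^\#\to t_i^\#$ from
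$\dpr(\PP)$ and substitutions $\sigma_i$, such that $\ell_i^\#\sigma_i$ is an
$\npr(\PP)$-normal form and
$t_i^\#\sigma_i\itos{\npr(\PP)}\ell_{i+1}^\#\sigma_{i+1}$.

\begin{theorem}[Soundness of Probability Removal]\label{thm:pr}
If all ADPs of $\PP$ have the form $\ell\to\{1:r\}^m$ and there is no infinite
innermost $(\dpr(\PP),\npr(\PP))$-chain, then $\PP$ is iAST.
\end{theorem}

The converse is stated in \cite{KDG24} as well. With the definitions given there
it fails, because $\npr(\PP)$ can have more normal forms than $\PP$. This has no
bearing on the chain criterion, or on proofs of iAST that use the processor.

\begin{example}
Let $\PP$ consist of $\fs f(\fs a,x)\to\{1:\fs F(x,x)\}^{\tfalse}$ and
$\fs a\to\{1:\fs b\}^{\tfalse}$. The first ADP never applies, as its left-hand
side contains the redex $\fs a$. So $\PP$ is iAST. But $\npr(\PP)$ is empty, and
thus $\fs F(\fs a,x)\to\fs F(x,x)$ with $x\mapsto\fs a$ forms an infinite
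innermost chain.
\end{example}

\section{Transforming ADPs by Rewriting}\label{sec:transform}

The rewriting processor performs a step in advance, inside a right-hand side. It
is not a weakening, so it needs its own argument. A set of ADPs is
\emph{non-overlapping} if no left-hand side unifies with a non-variable subterm
of a renamed left-hand side, apart from an ADP with itself at the root.

\begin{theorem}[Soundness of the Rewriting Processor]\label{thm:rw}
Let $\PP=\PP'\uplus\{\alpha\}$ with $\alpha=\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^m$.
Let $t=r_j|_\tau$ have no annotations, and let $t=\hat\ell\delta$ for some
$\beta=\hat\ell\to\{q_1:\hat r_1,\ldots,q_h:\hat r_h\}^{\ttrue}$ in $\PP$. Let
$\alpha'$ result from $\alpha$ by replacing $p_j:r_j$ with the entries
$p_jq_i:r_j[\flat(\hat r_i)\delta]_\tau$ for $1\le i\le h$. Suppose that
$\UU(t)$ is non-overlapping and that one of the following cases applies.
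\begin{enumerate}
\item Each variable of $\hat\ell$ occurs exactly once in $\hat\ell$ and exactly
once in every $\hat r_i$.
\item Every ADP in $\UU(t)$ has a single right-hand side.
\item The term $t$ is ground and in $\ANF$.
\end{enumerate}
Then replacing $\PP$ by $\QQ=\PP'\cup\{\flat(\alpha),\alpha'\}$ is sound.
\end{theorem}

The proof in \cite{KDG24} moves the steps with $\beta$ towards the root of a CT,
for one use of $\alpha$ at a time, and shows that the resulting trees converge
to a CT. We keep the idea of drawing the outcome of $\beta$ early. By
Lemma~\ref{lem:runs}, however, it is enough to simulate one random run and to
store each such outcome until it is needed.

\section{Conclusion}

The chain criterion for iAST holds because, along any path from a fully
annotated term, each step with the canonical ADPs inherits its annotation from
its parent. For general ADP problems, the parent relation yields threads, and a
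weakening is sound if it preserves them almost surely. We have not treated the
instantiation processors from the appendix of \cite{KDG24}. Our arguments also
depend on the innermost strategy: under full rewriting \cite{KG24}, a redex may
come from the substitution of its parent, so Lemma~\ref{lem:parent}(a) fails.

\appendix

\section{Proofs}\label{app}

\subsection{Runs, Parents, and Weakenings}

\begin{pf}[Proof of Lemma~\ref{lem:runs}]
In a CT, $\Inf(\TT)$ is the set of all infinite runs, so
$\Pr(\Inf(\TT))=1-|\TT|$. This proves ``if''.

Conversely, let $\TT$ be a $\PP$-tree with $\Pr(\Inf(\TT))=c>0$. For each
$k\ge1$, choose $N_k$ so large that the runs in $\Inf(\TT)$ with fewer than $k$
\ps-steps among their first $N_k$ steps have probability at most $c/2^{k+1}$.
For all $k$, delete the proper descendants of every node of depth $N_k$ that is
reached with fewer than $k$ \ps-steps. What remains is a CT, and its infinite
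runs have probability at least $c-\sum_{k\ge1}c/2^{k+1}=c/2$. So $\PP$ is not
iAST.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:parent}]
(a) No step between $i$ and $n$ is at or above $\pi_n$. So $\pi_n$ is a position
of $s_i,\ldots,s_{n-1}$, and only the argument steps change the subterm there.
If $s_i|_{\pi_n}$ were a normal form, there would be no argument steps, and step
$n$ would rewrite a normal form. Hence this subterm does not lie inside any
$x\sigma_i$, which gives the claim.

(b) By (a), $s_i$ is annotated at $\pi_n$ iff $i$ is a \ps-step and $u_i$ is
annotated at $\tau_n$. Until step $n$, the symbol at $\pi_n$ cannot gain an
annotation, and it loses one exactly when an argument step has the flag
$\tfalse$.

(c) By (b), the parent relation makes the \ps-steps a tree with root $0$. Two
children of a step $i$ have different positions, since otherwise the earlier
child would be a more recent candidate than $i$ for the parent of the later one.
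By (a), $i$ therefore has at most as many children as $u_i$ has positions. Now
apply K\"onig's lemma.
\end{pf}

\begin{pf}[Proof of Thm.~\ref{thm:weak}]
Parents and argument steps depend only on positions, so replaying a tree does
not change them.

\smallskip\noindent
\underline{\emph{Completeness:}} Replay a $w_c(\PP)$-CT from the same root term,
using a $w_c$-preimage of each ADP. By Lemma~\ref{lem:parent}(b) and induction
along each path, \ps-steps remain \ps-steps. So we obtain a $\PP$-CT with the
same leaf probabilities.

\smallskip\noindent
\underline{\emph{Soundness:}} Let all $w_c(\PP)$ be iAST, and let $\TT$ be a
$\PP$-tree. For a node $v$, let $\TT_{v,c}$ be the subtree at $v$, with its
probabilities divided by $p_v$, replayed from $t_v$ with $w_c(\alpha)$ in place
of each $\alpha$.

By Lemma~\ref{lem:parent}(c), almost every run in $\Inf(\TT)$ has a thread that
is preserved by some $w_c$. Drop an initial part of this thread that contains
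all exceptional pairs, and let $v$ be the node at which the first remaining step
is taken. This step is a \ps-step in $\TT_{v,c}$, because $t_v$ is unchanged. By
Lemma~\ref{lem:parent}(b), so are all later members of the thread. Hence
\[
  \Pr(\Inf(\TT))\;\le\;\sum_{v,c}p_v\cdot\Pr(\Inf(\TT_{v,c})).
\]
The sum is countable, and each summand is $0$ by Lemma~\ref{lem:runs}. By the
same lemma, $\PP$ is iAST.
\end{pf}

\subsection{The Processors of Sect.~\ref{sec:framework}}

Let $i,n$ be consecutive members of a thread, and let $t=\flat(u_i|_{\tau_n})$.
Every $\PP$-normal form is an $\npr(\PP)$-normal form, so
Lemma~\ref{lem:parent}(a) and (b) give
\begin{equation}\label{eq:link}
  t\asub u_i,\qquad
  t^\#\sigma_i\itos{\npr(\PP)}\ell_n^\#\sigma_n,\qquad
  \ell_i\sigma_i,\ \ell_n\sigma_n\in\ANF .
\end{equation}
In particular, this subterm of $\alpha_i$ reaches $\alpha_n$.

\begin{pf}[Proof of Thm.~\ref{thm:dg}]
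By \eqref{eq:link}, the ADPs of a thread form an infinite walk in the finite
dependency graph. This walk eventually stays in one SCC $\PP_c$. So the thread
is preserved by the weakening that erases the annotations outside $\PP_c$, and
Thm.~\ref{thm:weak} applies.
\end{pf}

\begin{pf}[Proof of Thm.~\ref{thm:ut}]
In \eqref{eq:link}, the ADP $\alpha_n$ contains an annotation, since the thread
continues after $n$. So $u_i|_{\tau_n}$ is usable. Hence every thread is
preserved, and Thm.~\ref{thm:weak} applies.
\end{pf}

\begin{lemma}[Usable Rules]\label{lem:usable}
Let $t$ be unannotated, and let $\sigma$ map its variables to unannotated normal
forms. A path from $t\sigma$ whose steps all have the flag $\ttrue$ uses only
ADPs from $\UU(t)$.
\end{lemma}

\begin{pf}
Take $u_0=t$ and $\sigma_0=\sigma$. By Lemma~\ref{lem:parent}(a), the root of
$\ell_n$ occurs in $\flat(u_i)$ for some $i<n$. The claim follows by induction
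on $n$.
\end{pf}

\begin{pf}[Proof of Thm.~\ref{thm:ur}]
In \eqref{eq:link}, the argument steps of $n$ have the flag $\ttrue$ and
evaluate the arguments of $t\sigma_i$. By Lemma~\ref{lem:usable}, their ADPs are
in $\UU(\PP)$ and thus keep their flags. Hence every thread is preserved, and
Thm.~\ref{thm:weak} applies.
\end{pf}

For the reduction pair processor, the function $S$ and its one-step estimates
are taken from \cite{KDG24}, which builds on the proof rule of \cite{MMKK18}. We
conclude with two textbook facts. First, a non-negative supermartingale almost
surely converges to a finite limit (Doob, \cite[Sect.~11.7]{Wil91}). Second, if
events $E_n$ are adapted to a filtration $(\mathcal F_n)$, then almost surely
$\sum_n\Pr(E_n\mid\mathcal F_{n-1})=\infty$ implies that infinitely many $E_n$
occur (L\'evy, \cite[Sect.~12.15]{Wil91}).

\begin{pf}[Proof of Thm.~\ref{thm:rp}]
In the terms of a $\PP$-tree, evaluate all variables as $0$, so that $\Pol$ and
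$S$ take values in $\mathbb N$. Consider a step
$s\ato_\PP\{p_1:t_1,\ldots,p_k:t_k\}$ at $\pi$ with the ADP $\alpha$ and the
substitution $\sigma$. Let $B$ be the contribution to $S(s)$ of the positions
parallel to $\pi$. Let $A(y)$ be that of the positions strictly above $\pi$, as
a function of the value $y$ of $\flat(s|_\pi)$. By multilinearity, $A$ is affine
with non-negative coefficients. With $[\cdot]$ denoting an indicator,
\begin{align*}
  S(s)   &\;\ge\; A(\Pol(\ell\sigma))+B
            +[\text{\ps-step}]\cdot\Pol(\ell^\#\sigma),\\
  S(t_j) &\;=\; [m=\ttrue]\cdot A(\Pol(\flat(r_j)\sigma))+B
            +[\text{\ps-step}]\cdot S(r_j\sigma).
\end{align*}
So (1) and (2) give $S(s)\ge\sum_jp_jS(t_j)$. For a \ps-step with
$\alpha\in\PP_>$, (3) gives $S(s)>S(t_j)$ for some $j$.

Thus the value of $S$ along a random run, kept constant after a leaf, is a
supermartingale in $\mathbb N$. By Doob's theorem, it almost surely changes only
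finitely often. A \ps-step with an ADP from $\PP_>$ changes it with conditional
probability at least the smallest probability that occurs in $\PP$. So by
L\'evy's theorem, almost every run has only finitely many such steps. On these
runs, erasing the annotations of $\PP_>$ preserves every thread, and
Thm.~\ref{thm:weak} applies.
\end{pf}

\begin{pf}[Proof of Thm.~\ref{thm:pr}]
By \eqref{eq:link}, a thread would yield an infinite innermost
$(\dpr(\PP),\npr(\PP))$-chain. So by Lemma~\ref{lem:parent}(c), no $\PP$-CT has
an infinite run.
\end{pf}

\subsection{The Rewriting Processor}

We use the notation and assumptions of Thm.~\ref{thm:rw}, and fix one of its
three cases that applies. The next lemma says that, as long as only steps with
flag $\ttrue$ are used, an instance of $t$ cannot be normalized without a step
with $\beta$ at its root. The commutation argument for Case~2 is standard, see
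\cite{Gra95}.

\begin{lemma}[Pending Step]\label{lem:pending}
Let $t\sigma=\hat\ell\gamma$, where $\sigma$ maps the variables of $t$ to
unannotated normal forms. Let $u$ be reached from $t\sigma$ by steps with flag
$\ttrue$ strictly below the root. Then these steps are at or below variable
positions of $\hat\ell$, and in Case~3 there are none. If $u\in\ANF$, then
$u=\hat\ell\gamma'$, where each $x\gamma'$ is reached from $x\gamma$ by steps
with $\UU(t)$, and $\beta$ is the only ADP with flag $\ttrue$ that applies to
$u$. In particular, $u$ is never a normal form.
\end{lemma}

\begin{pf}
By Lemma~\ref{lem:usable}, only ADPs from $\UU(t)$ have to be considered, and
$\beta$ is one of them. In Case~3 we have $t\sigma=t\in\ANF$, so the claim holds
because $\UU(t)$ is non-overlapping.

In the other cases, assume inductively that all steps so far were at or below
variable positions of $\hat\ell$. Any two copies of the same $x\gamma$ that have
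been reduced to normal forms are now equal. In Case~1, there is only one copy.
In Case~2, two different innermost steps with $\UU(t)$ from the same term are at
parallel positions, so they commute, and normal forms are unique. Consequently,
if the current subterm at a non-variable position $\omega$ of $\hat\ell$ is in
$\ANF$, it is an instance of $\hat\ell|_\omega$. As $\UU(t)$ is non-overlapping,
the only step possible at such a position is one with $\beta$ at the root. This
completes the induction, and taking the root for $\omega$ gives the claims on
$u$.
\end{pf}

\begin{pf}[Proof of Thm.~\ref{thm:rw}]
Let $\QQ$ be iAST, and let $\TT$ be a $\PP$-tree. We sample a run of $\TT$, with
current term $s$, and at the same time rewrite a term $s'$ with $\QQ$. Note that
$\PP$ and $\QQ$ have the same normal forms.

We keep a set of pairwise parallel positions of $s$, called \emph{holes}, which
have no annotations at or below them. At a hole $\rho$, the term $s|_\rho$ has
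been reached from some $t\sigma=\hat\ell\gamma$ as in Lemma~\ref{lem:pending}.
The hole stores an index $1\le i\le h$ and has a \emph{stand-in}. In Cases~2
and~3, the stand-in is $\flat(\hat r_i)\gamma$. In Case~1, it is
$\flat(\hat r_i)\gamma'$, where $s|_\rho=\hat\ell\gamma'$. A hole is forgotten
as soon as it has no annotation above it. We maintain the following property.
\begin{itemize}
\item[($*$)] Every annotated position $\omega$ of $s$ is annotated in $s'$, and
$\flat(s'|_\omega)$ results from $\flat(s|_\omega)$ by putting the stand-ins
into the holes.
\end{itemize}
Initially, $s'=s$ and there are no holes. Let the next step of $\TT$ be at
$\pi$. By Lemma~\ref{lem:pending}, no hole is strictly below $\pi$. We use the
first of the following clauses that applies.

\begin{itemize}
\item[(A)] \emph{It is an \rs-step that has the flag $\tfalse$ or no annotation
above it.} Draw its outcome with a private coin, and leave $s'$ unchanged.
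Afterwards, all annotated positions of $s$ are parallel to $\pi$. So ($*$)
holds, and any hole at or above $\pi$ is forgotten.

\item[(B)] \emph{The position $\pi$ is parallel to all holes.} There is an
annotation at or above $\pi$, so by ($*$), $s'$ has the same redex at $\pi$.
Apply the same ADP to it, with $\alpha'$ in place of $\alpha$, and follow the
same outcome in $\TT$. If the outcome is the $i$-th new entry of $\alpha'$,
follow outcome $j$ in $\TT$ and open a hole with index $i$ at $\pi\tau$. The two
steps have the same flag, and a \ps-step of $\TT$ is matched by a \ps-step that
inserts annotations at the same positions. So ($*$) holds.

\item[(C)] \emph{The position $\pi$ is at or below a hole $\rho$.} Then this is
an \rs-step with flag $\ttrue$, and Lemma~\ref{lem:pending} applies. First let
$\pi\ne\rho$, which excludes Case~3. In Case~1, the step is inside some
$x\gamma'$. Perform it in $s'$, in the unique copy of $x\gamma'$ in the
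stand-in, and follow the same outcome in $\TT$. In Case~2, follow its only
outcome and leave $s'$ unchanged.

Now let $\pi=\rho$. Then the step applies $\beta$ to $s|_\rho=\hat\ell\gamma'$.
Follow the stored outcome $i$ in $\TT$ and remove the hole. In Case~2, also
rewrite every copy of each $x\gamma$ in the stand-in to $x\gamma'$, by steps
with a single outcome. Both terms now have $\flat(\hat r_i)\gamma'$ at $\rho$,
up to annotations.

In this clause, steps on $s'$ use $\flat(\alpha)$ in place of $\alpha$. They
have the flag $\ttrue$ and are at or below $\rho$, so ($*$) is preserved.
\end{itemize}

A step with $\alpha'$ selects outcome $j$ of $\alpha$ with probability $p_j$,
and given this, it stores the index $i$ with probability $q_i$. A stored index
does not influence the path in $\TT$ until it is used, and it is used at most
once, as the outcome of a step with $\beta$. So by induction, given the path in
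$\TT$ so far, the stored indices are independent with distribution
$(q_1,\ldots,q_h)$, and the next outcome has the distribution prescribed by
$\TT$. Hence the sampled run is distributed according to $\Pr$.

Finally, toss the private coins in advance, one for each inner node of $\TT$.
Once they are fixed, each step on $s'$ is determined by the outcomes of the
earlier steps on $s'$. So the construction describes a $\QQ$-tree, with a leaf
wherever no further step on $s'$ follows. By Lemma~\ref{lem:runs} and Fubini's
theorem, $s'$ almost surely undergoes only finitely many \ps-steps. Every
\ps-step of $\TT$ falls under (B) and causes a \ps-step on $s'$. Thus
$\Pr(\Inf(\TT))=0$, and $\PP$ is iAST by Lemma~\ref{lem:runs}.
\end{pf}

\end{document}
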